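# The Cost of Randomization Testing with Subsampled Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature in a random forest can be tested by re-randomizing it many times and refitting the forest each time. This test is valid in finite samples, but at level $\alpha$ it needs about $1/\alpha$ refits. We ask how many trees must be trained to reproduce it. We allow any bounded black-box base learner, trained on subsamples of $k$ out of $n$ observations, and any statistic that is Lipschitz in the forest's predictions. The cheaper test must have level $\alpha$ in finite samples. It must also reject, with high probability, on every dataset where the refit test at a slightly smaller level rejects with margin $\varepsilon$.

Suppose that $k\le n^{1-\gamma}$ for a fixed $\gamma>0$, and that $\alpha$ and $\varepsilon$ are at least inverse polynomial in $n$. For tests that swap a feature with a knockoff copy, we show that $\Theta(\varepsilon^{-2}\log(1/\alpha))$ trees are necessary and sufficient. Up to a constant, this is the size of one forest with Monte Carlo error $\varepsilon$. A further polylogarithmic factor suffices for permuting a categorical variable with no rare levels. It also suffices for conditional randomization of an arbitrary feature, if the statistic depends only on the predictions and $\varepsilon\ge C(k/n)\log(1/\alpha)$. Small subsamples are essential: for swap tests with fixed $\varepsilon$ and $2^{-n/2}\le\alpha\to0$, a total of $\alpha^{-o(1)}$ trees suffices if and only if $k=o(n)$.

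## 1 Introduction

Random forests (Breiman, 2001) are widely used to decide which of many features matter. The most direct way to attach a p-value to such a decision is to re-randomize the feature, refit the forest, and repeat. We call this the *refit test*. Its validity needs no theory of trees and no limiting distribution. Its drawback is cost, which is greatest at the small levels that multiple testing requires.

Coleman, Peng and Mentch (2019) proposed a way around this cost: train a modest number of trees once, and form the reference forests by recombining the stored trees. Our goal is to determine how far that idea can go. We show that, for small subsamples, recombination recovers both the finite-sample validity and the power of the refit test, and we identify where this stops being possible.

### 1.1 Randomization Tests

Permutation tests and the conditional randomization test of Candès et al. (2018) compare a statistic with its values on datasets drawn from a known null distribution. With $M$ draws, the smallest possible p-value is $1/(M+1)$. Sequential stopping (Besag and Clifford, 1991) saves draws when the evidence is weak, but not when the test rejects. Fitting a parametric tail to a few draws (Knijnenburg et al., 2009; Altmann et al., 2010) gives up guaranteed validity. Holdout and distilled tests (Tansey et al., 2022; Liu et al., 2022) keep validity by changing the statistic to one that needs no expensive refitting.

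The closest work to ours in this literature is that of Domingo-Enrich, Dwivedi and Mackey (2025). They permute bins of observations and store sufficient statistics, obtaining exact tests whose power is close to that of the full permutation test. Their results use the explicit form of U- and V-statistics of fixed low order. A forest is a U-statistic of growing order whose kernel is a black box.

### 1.2 Related Work on Random Forests

Formal inference for subsampled forests has mostly relied on asymptotic normality (Mentch and Hooker, 2016; Wager and Athey, 2018; Peng et al., 2022). Grouped subsamples (Sexton and Laake, 2009) and the cheap bootstrap (RoyChowdhury and Lam, 2026) reduce the cost of such inference, but do not make it valid in finite samples.

Coleman et al. (2019) test equality of expected error by exchanging trees between two forests. Their analysis concerns asymptotic validity at a fixed level, under conditions that make all subsamples disjoint with high probability. Power is studied by simulation, and the same simulations show inflated type I error when there are many trees or large subsamples. We work instead with the null hypotheses of the refit test, namely independence and conditional independence.

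Our procedure divides the observations into random blocks and draws a few null versions of each block. Mixing versions across blocks gives exponentially many null datasets. A tree that sees only a few blocks needs to be trained on only a few of them. Two facts turn this into a test:

1. A signed combination of these trees rebuilds the ordinary forest on almost every mixed dataset.
2. Although the mixed datasets are dependent, they measure very small tail probabilities with small relative error.

Neither fact requires a central limit theorem, a dominant Hájek projection, or a bound on the number of test points. We then prove lower bounds that apply to every test with black-box access to the base learner.

Several ingredients are borrowed. Random blocks with shared signs appear in Peres (2004), and hashing into blocks is standard in pseudorandomness (Meka and Zuckerman, 2013). Our signed weights are those of the generalized jackknife (Schucany et al., 1971). We also use Hoeffding's decomposition and hypercontractivity (O'Donnell, 2014).

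Section 2 defines the problem and the procedure. Section 3 states the guarantees and lower bounds, and Section 4 applies them to common tests of feature significance. Most proofs are in Appendix A.

## 2 Overview of the Testing Procedure

We condition on everything that the randomization leaves unchanged, including any test set. What remains is a vector $z=(z_1,\dots,z_n)$, with one entry for each training unit. Under the null hypothesis, $z$ has law $\mu(\cdot\mid\mathcal C)$, where the product measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ and the event $\mathcal C$ are known and $\mu(\mathcal C)>0$.

A base learner, which we call a tree, maps a set $S\subset[n]$ of size $k$, the values $z_S$ and a random seed $\xi$ to a vector $h(S,z_S;\xi)$ in a Euclidean space. We assume only that $\|h\|\le1$. For example, $h$ may hold predictions in $[-1,1]$ at $N_t$ test points, with $\|x\|^2=N_t^{-1}\sum_l x_l^2$. One *fit* is one evaluation of $h$, with a fresh seed, at an $S$ and $z_S$ of our choice.

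Write $\rho=k/n$. The forest, the test statistic and its null tail function are
$$F(z)=\mathbb E_{S,\xi}\,h(S,z_S;\xi),\qquad T(z)=g(F(z),z),\qquad p(t)=\mu(T\ge t\mid\mathcal C).$$
Here $S$ is uniform, and $g$ is known and 1-Lipschitz in its first argument. With unlimited computation, the refit test has p-value $p(T(z))$.

We consider three classes of nulls.

- **Product nulls.** The $\mu_i$ are arbitrary and there is no conditioning event. For this class we assume that $g$ depends only on $F(z)$.
- **Discrete nulls.** Each $\mu_i$ has finite support, with all atoms of mass at least $\mu_*\in(0,1/2]$. The event $\mathcal C$ is arbitrary.
- **The swap null.** This is the discrete null in which the $z_i$ are independent fair signs and there is no conditioning event.

Throughout, $\eta\in(0,1/2]$ is fixed and $\alpha,\varepsilon\in(0,1/4]$.

**Definition 1.** A randomized test that accesses $h$ only through fits *reproduces the refit test at $(\alpha,\varepsilon)$* if the following hold for every base learner.

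- *Validity.* Its rejection probability under the null is at most $\alpha$.
- *Power.* For every $z\in\mathcal C$ with $p(T(z)-\varepsilon)\le(1-\eta)\alpha$, it rejects with probability at least $1-\alpha$.

Its *cost* is the largest number of fits that it makes.

The power requirement holds dataset by dataset, so it covers every alternative at once. Some margin $\varepsilon$ is unavoidable, because a finite forest only approximates $F$. We set
$$a=\alpha\,\mu(\mathcal C),\qquad L=\log\frac{100}{\eta a}.$$
When there is no conditioning event, $L$ is of order $\log(1/\alpha)$.

### 2.1 Testing Procedure

The procedure is built from *tables* of trees. A table has integer parameters $G,r,d,B$, with $r\ge2$, $G\ge2d$ and $\rho G\le d$.

First draw independent uniform block labels $\tau_1,\dots,\tau_n\in[G]$. Independently, draw $r$ versions $z^{(1)},\dots,z^{(r)}$ of the data, i.i.d. from $\mu$. For the swap null we also allow *mirrored* tables, in which $r=2$ and $z^{(2)}=-z^{(1)}$. Each $v\in[r]^G$ chooses one version for each block and so defines a *hybrid* dataset $z^v$, with
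$$z^v_i=z_i^{(v_{\tau_i})}.$$

Next, for each $m\in\{d,\dots,2d-1\}$ and $b\in[B]$, carry out the following steps independently.

1. Choose a uniform set $J$ of $m$ blocks.
2. Form a pool by including each unit of those blocks independently with probability $\rho G/m$.
3. If the pool has fewer than $k$ units, put $H_{m,b}(v)=0$ for all $v$. Otherwise draw a uniform $k$-subset $S$ of the pool, and fit one tree for each of the $r^m$ values of $v_J$. Store $H_{m,b}(v)=h(S,z^v_S;\xi)/\beta$, where $\beta=P(\mathrm{Bin}(n,\rho)\ge k)$.

Since $k$ is a median of this binomial law (Kaas and Buhrman, 1980), we have $\beta\ge1/2$ and $\|H_{m,b}\|\le2$. A table uses at most $Br^{2d}$ fits. The *recombined forest* for the hybrid $z^v$ is
$$\widehat F(v)=\sum_{m=d}^{2d-1}\frac{c_m}{B}\sum_{b=1}^BH_{m,b}(v),\qquad c_m=\prod_{\substack{d\le l<2d\\ l\ne m}}\frac{m\,(G-l)}{G\,(m-l)}.\tag{2.1}$$
Evaluating it requires no further fits.

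**Algorithm 1: Recombination test.** The inputs are the observed $z$, the table parameters, and integers $Q,R\ge1$.

1. Fit an ordinary forest of $B$ trees to $z$. Let $\widehat T$ be the resulting value of the statistic.
2. In each of $R$ independent rounds, do the following.
   - Build $Q$ independent tables.
   - Draw $M=\lceil256L/(\eta^2a)\rceil$ hybrids uniformly, with replacement, from these tables.
   - Count a hybrid if $z^v\in\mathcal C$ and $g(\widehat F(v),z^v)\ge\widehat T-\varepsilon/2$.
   - Vote to reject if the counted fraction is at most $(1-\eta/2)a$.
3. Reject if more than half of the rounds vote to reject.

## 3 Theoretical Justification

Section 3.1 shows that recombined forests are close to refitted ones. Section 3.2 shows that hybrids can stand in for independent null datasets. Section 3.3 combines these facts, and Section 3.4 gives the lower bounds.

### 3.1 Rebuilding Forests from Stored Trees

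A forest whose trees each see only $m$ blocks is not the ordinary forest, because units in the same block are sampled together too often. However, for the Hoeffding components of order at most $d$, the discrepancy is exactly a polynomial in $1/m$ of degree less than $d$. The weights in (2.1) extrapolate this polynomial to $m=G$, which is the ordinary forest. The remaining components are damped by subsampling.

To measure the remainder, let $\Gamma$ be either
$$\Gamma_1=e^{3L/2}\,(121\,r^2\rho G)^{(d+1)/2}$$
or, for a discrete null,
$$\Gamma_2=\kappa^{(d+1)/2},\qquad\text{where }\kappa=\frac{1800\,\rho\,\{G\log(er)+L\}}{\mu_*d}.$$
From now on, $B=\lceil10^5\,121^dL/\varepsilon^2\rceil$.

**Theorem 1.** *Suppose that $\Gamma\le\varepsilon/24$. For every base learner there is an event $\mathcal E$, with $P(\mathcal E^c)\le24\Gamma/\varepsilon$, such that for every $v\in[r]^G$,*
$$P\big(\mathcal E\text{ holds and }\|\widehat F(v)-F(z^v)\|>\varepsilon/8\big)\le2e^{-3L}.$$

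The event $\mathcal E$ is common to the whole table, so its failure probability need not be as small as $\alpha$.

### 3.2 Tail Probabilities from Hybrid Datasets

For $\Lambda\ge1$, call a function $\psi$ with values in $[0,1]$ *$\Lambda$-regular* if, under $\mu$,
$$\mathbb E[\psi\mid z_1,\dots,z_i]\le\Lambda\,\mathbb E[\psi\mid z_1,\dots,z_{i-1}]\quad\text{for all }i.$$
Let $N_\theta$ be the Markov operator that keeps each coordinate with probability $\theta$ and otherwise redraws it from $\mu_i$.

**Lemma 1.** *If $\psi$ is $\Lambda$-regular with mean $x$, and $\theta\in[0,1]$, then $\mathbb E[\psi N_\theta\psi]\le x^{2-s}$, where $s=\min(1,2\Lambda\theta)$.*

For indicators on finite spaces this is a form of the known small-set expansion inequality. The idea that regularity of the function can replace a lower bound on the atoms appears in Salez et al. (2023) and Keevash et al. (2024). We give a direct proof.

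Let $v,w$ be independent and uniform on $[r]^G$, and let $\theta$ be the fraction of blocks on which they agree. For a mirrored table, let $\theta$ instead be twice that fraction minus one. Put
$$V=\mathbb E\,e^{2\Lambda L|\theta|}-1.$$

**Lemma 2.** *If $\psi$ is $\Lambda$-regular with mean $x$, then the table average $r^{-G}\sum_v\psi(z^v)$ has mean $x$ and variance at most $V\max(x,a)^2$.*

We apply this to the following functions.

- For a discrete null, let $\psi_t=I(z\in\mathcal C,\ T\ge t)$ and $\Lambda=1/\mu_*$. In this case every function with values in $[0,1]$ is $\Lambda$-regular.
- For a product null, let $\psi_t=2^{-(t-T)_+/(2\rho)}$ and $\Lambda=2$. Changing one unit changes $F$, and hence $T$, by at most $2\rho$. It therefore changes $\psi_t$ by a factor of at most 2, which gives regularity.

Provided that $\varepsilon\ge12\rho L$ in the product case, both choices satisfy
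$$I(z\in\mathcal C,\ T\ge t)\le\psi_t\le I(z\in\mathcal C,\ T\ge t-\varepsilon/4)+e^{-L}.\tag{3.1}$$

### 3.3 Validity, Power and Cost

**Theorem 2.** *Consider a discrete null, or a product null with $\varepsilon\ge12\rho L$. Let*
$$\Delta=\frac{400V}{\eta^2Q}+\frac{24Q\Gamma}{\varepsilon}+2e^{-2L}.$$
*If $(4\Delta)^{R/2}\le\eta\alpha/8$, then Algorithm 1 reproduces the refit test at $(\alpha,\varepsilon)$. Its cost is at most $B(1+RQr^{2d})$.*

*Proof.* The hypothesis forces $\Delta<1/4$, so Theorem 1 applies. Fix $z\in\mathcal C$ and put $t=T(z)$. By inequality (A.4) in the appendix, $|\widehat T-t|\le\varepsilon/8$ except with probability at most $e^{-3L}\le\eta\alpha/8$. Condition on such a value of $\widehat T$, and consider one round.

Call a hybrid *good* if $\|\widehat F(v)-F(z^v)\|\le\varepsilon/8$. Recall that $e^{-L}=\eta a/100$. By Theorem 1 and Markov's inequality, the fraction of the $Qr^G$ hybrids that are not good is at most $\eta a/20$, except with probability $24Q\Gamma/\varepsilon+e^{-2L}$.

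A good hybrid in $\mathcal C$ is counted if $T(z^v)\ge t-\varepsilon/4$, and only if $T(z^v)\ge t-3\varepsilon/4$. By (3.1), every good hybrid therefore satisfies
$$\psi_t(z^v)-e^{-L}\le I(v\text{ is counted})\le\psi_{t-3\varepsilon/4}(z^v).$$
By Lemma 2 and Chebyshev's inequality, the average over all hybrids of a regular function with mean $x$ is within $(\eta/20)\max(x,a)$ of $x$, except with probability $400V/(\eta^2Q)$. Let $\hat p$ be the fraction of all hybrids that would be counted. Outside the exceptional events we obtain two conclusions.

1. If $p(t)>(1-\eta/4)\alpha$, then $\mathbb E\psi_t>(1-\eta/4)a$, and so $\hat p\ge(1-3\eta/8)a$.
2. If $p(t-\varepsilon)\le(1-\eta)\alpha$, then $\mathbb E\psi_{t-3\varepsilon/4}\le(1-\eta)a+e^{-L}$, and so $\hat p\le(1-7\eta/8)a$.

In either case, Chernoff's bound shows that the sampled fraction falls on the wrong side of $(1-\eta/2)a$ with probability at most $\exp(-M\eta^2a/128)\le e^{-2L}$. Thus a round votes wrongly with probability at most $\Delta$, and the majority is wrong with probability at most $2^R\Delta^{R/2}\le\eta\alpha/8$. Including the error in $\widehat T$, the total error probability is at most $\eta\alpha/4$.

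The second case gives the power requirement. Under the null, $p(T(z))\le(1-\eta/4)\alpha$ has probability at most $(1-\eta/4)\alpha$. The first case therefore bounds the level by $(1-\eta/4)\alpha+\eta\alpha/4=\alpha$. $\square$

Choosing the parameters gives our main result.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $A>0$. In (a)–(c), suppose that $k\le n^{1-\gamma}$, that $\varepsilon\ge n^{-A}$, and that $n$ is sufficiently large. Algorithm 1 can be tuned to reproduce the refit test at $(\alpha,\varepsilon)$ at the following costs.*

*(a) For the swap null with $\alpha\ge n^{-A}$, the cost is at most $C\varepsilon^{-2}\log(1/\alpha)$.*

*(b) For a product null with $\alpha\ge n^{-A}$ and $\varepsilon\ge12\rho L$, the cost is at most $\varepsilon^{-2}L^C$.*

*(c) For a discrete null with $L\le n^{\gamma'}$, where $\gamma'<\gamma$ is fixed, the cost is at most $\varepsilon^{-2}L^C$.*

*(d) For a discrete null with $\rho\le\rho_0$, and any $n,\alpha,\varepsilon$, the cost is at most*
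$$L^{C\log(1/\varepsilon)}\exp\{CL\rho\log(1/\rho)\}.$$

*In (a)–(c), the constant $C$ and the required size of $n$ depend only on those of $\eta,\gamma,\gamma',A,\mu_*$ that are involved. In (d), $C$ and $\rho_0>0$ depend only on $\eta$ and $\mu_*$.*

In the worst case, a single forest needs order $\varepsilon^{-2}\log(1/\alpha)$ trees to be within $\varepsilon$ of $F(z)$ with probability $1-\alpha$. Part (a) therefore replaces $1/\alpha$ forests by a constant number. In (a) and (c), the margin may be any inverse power of $n$. These parts thus remain informative for degenerate statistics, whose null fluctuations are much smaller than $\sqrt{k/n}$ and need not be Gaussian.

### 3.4 Lower Bounds

The following bounds apply to all tests, including those that choose their fits adaptively.

**Theorem 4.** *Let the base learners be real-valued, and let $T=F$. Suppose that a test of cost $N$ reproduces the refit test at $(\alpha,\varepsilon)$.*

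*(a) For the swap null with $n\ge8\log(2/\alpha)$, we have $N\ge c\,\varepsilon^{-2}\log(1/\alpha)$ for an absolute constant $c>0$.*

*(b) For the product null with uniform coordinates on $[0,1]$, if $\varepsilon<\rho$, then $N\ge1/(16\alpha)$.*

*(c) For the swap null, consider a sequence of problems with $\rho\log(1/\alpha)\to\infty$ and $\alpha\ge2^{-n/2}$. If either $\rho$ is bounded away from zero or $\varepsilon<\rho/8$, then*
$$N\ge\alpha^{-(1-o(1))k/n}.$$

Part (a) shows that Theorem 3(a) is optimal up to a constant. Part (b) shows that the restriction on $\varepsilon$ in Theorem 3(b) is necessary up to a logarithmic factor. Part (c), together with Theorem 3(c) and (d), locates two thresholds.

**Corollary 1.** *Let $N^*$ be the least cost of reproducing the refit test for the swap null and $T=F$.*

*(i) Fix $\varepsilon$, and let $\alpha\to0$ with $\alpha\ge2^{-n/2}$. Then $N^*=\alpha^{-o(1)}$ if and only if $k/n\to0$.*

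*(ii) Let $k=\lfloor n^{1-\gamma}\rfloor$, $\varepsilon=n^{-A}$ with $A>\gamma$, and $\alpha=\exp(-n^{\gamma'})$, where $\gamma,\gamma'\in(0,1)$. If $\gamma'<\gamma$, then $N^*$ is polynomial in $n$. If $\gamma'>\gamma$, then $N^*=\exp(n^{\gamma'-\gamma+o(1)})$.*

## 4 Applications to Tests of Feature Significance

Let the training rows $(X_i,Y_i)$ be i.i.d. and independent of the test set, with responses in $[-1,1]$.

**Statistics.** The negative test-set root mean squared error, $g(F)=-\|F-y\|$, is 1-Lipschitz for any number of test points. Out-of-bag error is also covered when $z$ is a vector of binary labels. Let the $i$th coordinate of $h$ be the prediction at $X_i$ if $i\notin S$, and zero otherwise. Then $\|F-(1-\rho)z\|$ is $1-\rho$ times the out-of-bag root mean squared error.

**Conditional independence.** Suppose that the law of $X_j$ given $X_{-j}$ is known, and that we test $Y\perp X_j\mid X_{-j}$. Taking $z_i=X_{ij}$ gives the conditional randomization test. Theorem 3(b) applies to any feature, and Theorem 3(c) and (d) apply to categorical features whose nonzero conditional probabilities are bounded below.

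Alternatively, draw one copy of each $X_{ij}$ from its conditional law, and list the original and the copy in random order. Let $z_i$ indicate which is the original. Given the two listed values, this is the swap null, even for a continuous feature. Theorem 3(a) then tests each of polynomially many features, at the Bonferroni level, with a constant number of forests per feature.

**Permutation tests.** These test whether a variable is independent of all the others, and need no knowledge of the covariate distribution. Suppose that we permute a feature or label with a fixed number $\ell$ of levels, each of frequency at least $\mu_*$. Let every $\mu_i$ be its empirical distribution, and let $\mathcal C$ fix the observed counts. Then $\mu(\cdot\mid\mathcal C)$ is the permutation distribution, and the method of types gives $\mu(\mathcal C)\ge(n+1)^{-\ell}$. Theorem 3(c) applies with $L=O(\log(n/\alpha))$.

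For a continuous feature, we may pair the rows and exchange its values within pairs. This is a swap null on $n/2$ units. A subsample of $k\le n/2$ rows touches at most $k$ pairs, so by symmetry the base learner can draw it from within a uniform set of $k$ pairs. Theorem 3(a) again applies.

## 5 Discussion

For polynomially small subsampling rates, and under the conditions of Theorem 3, stored trees can be recombined into a test with the validity and essentially the power of refitting. For swap tests, the cost is optimal up to a constant. When the subsample is a fixed fraction of the data, a power of $1/\alpha$ is unavoidable.

The results have several limitations. Our exponents, $k/n$ from below and $C(k/n)\log(n/k)$ from above, differ by a logarithmic factor, and we prove no saving for half-sampling or the bootstrap. Unrestricted permutation of a continuous feature is not covered. The lower bounds concern black-box learners, so a method that exploits the internal structure of CART might do better. The constants are large and have not been optimized, and we report no experiments.

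Finally, we count only fits. Algorithm 1 still performs about $1/a$ recombinations of stored predictions, up to logarithmic factors. These can be cheap. In Theorem 3(b) and (c), adding up the trees that share $(J,v_J)$ leaves $L^{O(1)}$ vectors per table. Once their inner products with each other and with $y$ are stored, each recombined test-set error takes $L^{O(1)}$ operations.

## A Proofs of Technical Results

### Proof of Theorem 1

**Step 1: Decomposition.** Given a pool and a dataset $z$, let $\omega_i=z_i$ if unit $i$ is in the pool, and let $\omega_i=\bot$ otherwise. Let $f(\omega)$ be the mean of the stored value, taken over $S$ and $\xi$. Then $\|f\|\le2$.

Let $\nu_i=(1-\rho)\delta_\bot+\rho\mu_i$, and let $f=\sum_{U\subset[n]}f_U$ be the Hoeffding decomposition under $\nu=\bigotimes_i\nu_i$. Each $f_U$ depends only on $\omega_U$ and has mean zero in each of those coordinates. Moreover, $\sum_U\mathbb E\|f_U\|^2\le4$.

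Fix a set $J$ of $m\ge d$ blocks, and put $\pi=\rho G/m\le1$. With the pool drawn from $J$ at rate $\pi$, define
$$F_{J,U}(\tau,z)=\mathbb E[f_U(\omega)\mid\tau,z],\qquad F_J=\sum_UF_{J,U},\qquad F_J^>=\sum_{|U|>d}F_{J,U}.$$
For $J=[G]$, the pool has at least $k$ units with probability $\beta$, and $S$ is then uniform. Hence $F_{[G]}=F$. We write $F^>=F_{[G]}^>$.

If $z\sim\mu$ is independent of $\tau$, then $\omega\sim\nu$ for every $J$. The conditional expectation acts separately on each unit. Hence the $F_{J,U}$ are the Hoeffding components of $F_J$ in the independent pairs $(\tau_i,z_i)$. We claim that
$$\mathbb E\|F_{J,U}\|^2\le\pi^{|U|}\,\mathbb E\|f_U\|^2.\tag{A.1}$$

To see this, let $y_i=z_i$ if $\tau_i\in J$, and let $y_i=\bot$ otherwise. An independent coin sets $\omega_i=y_i$ with probability $\pi$, and $\omega_i=\bot$ otherwise. For any real function $\phi$,
$$\mathrm{Var}\big(\mathbb E[\phi(\omega_i)\mid y_i]\big)=\pi^2\,\mathrm{Var}\,\phi(y_i)\le\pi\,\mathrm{Var}\,\phi(\omega_i),$$
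where the inequality follows by conditioning on the coin. The one-unit operator thus has norm at most $\sqrt\pi$ on functions of mean zero. Taking the tensor product over $U$ proves (A.1).

**Step 2: Extrapolation.** Fix $\tau$ and $z$. The law of $\omega_i$ is $\delta_\bot+\pi I(\tau_i\in J)(\delta_{z_i}-\delta_\bot)$. Therefore $F_{J,U}$ is a linear combination of the products
$$\pi^{|W|}\prod_{i\in W}I(\tau_i\in J),\qquad W\subset U,$$
with coefficients that do not depend on $J$ or $m$.

Suppose that $W$ is nonempty and meets $t$ blocks. Averaging its product over all $J$ of size $m$ gives
$$\Big(\frac{\rho G}{m}\Big)^{|W|}\frac{m(m-1)\cdots(m-t+1)}{G(G-1)\cdots(G-t+1)}.$$
Since $1\le t\le|W|$, this is a polynomial in $1/m$ of degree at most $|W|-1$. Thus, for $|U|\le d$, the average of $F_{J,U}$ is a polynomial in $1/m$ of degree less than $d$.

The $c_m$ are the Lagrange weights that recover such a polynomial at $1/G$ from its values at $1/d,\dots,1/(2d-1)$. Consequently,
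$$\sum_mc_m\operatorname*{avg}_{|J|=m}F_J(\tau,z)-F(z)=E(\tau,z)-F^>(z),\qquad E:=\sum_mc_m\operatorname*{avg}_{|J|=m}F_J^>.\tag{A.2}$$
The weights satisfy
$$\sum_m|c_m|\le\sum_{m=d}^{2d-1}\frac{(2d)^{d-1}}{(m-d)!\,(2d-1-m)!}=\frac{(4d)^{d-1}}{(d-1)!}\le11^d.$$

**Step 3: The remainders.** We show that
$$\mathbb E\max_v\|E(\tau,z^v)\|\le\Gamma,\qquad\mu(\|F^>\|>\Gamma)\le e^{-3L}.\tag{A.3}$$
In both kinds of table, each $z^v$ has law $\mu$ given $\tau$. Also, $F_J^>(\tau,z^v)$ depends on $v$ only through $v_J$, which takes at most $r^{2d}$ values. For any $q\ge2$, it follows that
$$\mathbb E\max_v\|F_J^>(\tau,z^v)\|\le r^{2d/q}\,\mathbb E_\tau\|F_J^>(\tau,\cdot)\|_{L^q(\mu)}.$$

*The bound $\Gamma_1$.* Take $q=2$. By (A.1) and orthogonality,
$$\mathbb E\max_v\|E(\tau,z^v)\|\le2(11r)^d(\rho G/d)^{(d+1)/2}\le\Gamma_1.$$
Similarly, $\mathbb E\|F^>\|^2\le4\rho^{d+1}\le e^{-3L}\Gamma_1^2$. Markov's inequality completes (A.3).

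*The bound $\Gamma_2$.* We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). On a finite product space whose factors have atoms of mass at least $\mu_*$, it gives $\|N_\sigma\phi\|_q\le\|\phi\|_2$ whenever $q>2$ and $0\le\sigma\le(q-1)^{-1/2}\mu_*^{1/2-1/q}$. Taking $\sigma^2=\mu_*/q$ yields
$$\|\phi\|_{L^q(\mu)}^2\le\sum_W(q/\mu_*)^{|W|}\,\|P_W\phi\|_{L^2(\mu)}^2,$$
where the $P_W$ are the Hoeffding projections in $z$. The inequality extends to vector-valued $\phi$, by the triangle inequality in $L^{q/2}$ applied to the sum of its squared coordinates.

The function $P_WF_{J,U}$ vanishes unless $W\subset U$. These functions are orthogonal for distinct pairs $(W,U)$ under the joint law of $(\tau,z)$, because the two families of Hoeffding projections commute. If $q\pi\le\mu_*$, then (A.1) gives
$$\mathbb E_\tau\|F_J^>(\tau,\cdot)\|_{L^q(\mu)}^2\le\sum_{|U|>d}(q\pi/\mu_*)^{|U|}\,\mathbb E\|f_U\|^2\le4(q\pi/\mu_*)^{d+1}.$$

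The assumption $\Gamma_2\le\varepsilon/24$ implies $\kappa<1$. First take $q=2\log(er)$. Then $r^{2d/q}\le e^d$ and $q\pi/\mu_*\le\kappa/900$, so
$$\mathbb E\max_v\|E(\tau,z^v)\|\le2(11e)^d(\kappa/900)^{(d+1)/2}\le\Gamma_2.$$
Next take $J=[G]$ and $q=2+3L/d$. Since $G\ge2d$, we have $q\rho/\mu_*\le\kappa/600$, and hence $\|F^>\|_{L^q(\mu)}\le e^{-d}\Gamma_2$. Markov's inequality gives $\mu(\|F^>\|>\Gamma_2)\le e^{-dq}\le e^{-3L}$.

**Step 4: Monte Carlo error.** If $D_j$ are independent centered vectors in a Hilbert space with $\|D_j\|\le b_j$, then Theorem 3.5 of Pinelis (1994) gives
$$P\Big(\Big\|\sum_jD_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jb_j^2}\Big).\tag{A.4}$$
Fix $v$, and condition on $\tau$ and the versions. The mean of $\widehat F(v)$ is the weighted sum on the left of (A.2), evaluated at $z^v$. Its centered terms are independent and satisfy $\sum_jb_j^2\le16\cdot121^d/B$. By the choice of $B$, it deviates from its mean by more than $\varepsilon/24$ with probability at most $e^{-3L}$.

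Now let $\mathcal E=\{\max_v\|E(\tau,z^v)\|\le\varepsilon/24\}$. By (A.3), $P(\mathcal E^c)\le24\Gamma/\varepsilon$. On $\mathcal E$, and outside an event of probability $2e^{-3L}$, each of the three errors is at most $\varepsilon/24$. $\square$

### Proof of Lemma 1

The claim is immediate if $x=0$ or $s=1$, so assume that $x>0$ and $s=2\Lambda\theta<1$. Put $\phi=\psi/x$. Factor this density as $\phi=\prod_i\phi_i$, where
$$\phi_i=\frac{\mathbb E[\phi\mid z_1,\dots,z_i]}{\mathbb E[\phi\mid z_1,\dots,z_{i-1}]},$$
with $\phi_i=1$ when the denominator vanishes. Each $\phi_i$ lies in $[0,\Lambda]$ and has conditional mean one given the earlier coordinates.

Let $W$ contain each index independently with probability $\theta$. Then
$$\mathbb E[\phi N_\theta\phi]=\mathbb E_W\,\mathbb E_\mu\big[\mathbb E_\mu[\phi\mid z_W]^2\big].$$
For fixed $W$, let $\lambda_W$ be the probability measure with density $\prod_{i\notin W}\phi_i$ with respect to $\mu$. Put $D_W=\prod_{i\in W}\phi_i$. Under $\lambda_W$, each coordinate in $W$ is drawn from $\mu_i$ independently of the past, so $z_W$ has the same law as under $\mu$. Since $\phi\,d\mu=D_W\,d\lambda_W$, it follows that
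$$\mathbb E_\mu[\phi\mid z_W]=\mathbb E_{\lambda_W}[D_W\mid z_W].$$
By Jensen's inequality, the second moment of this quantity is at most $\mathbb E_{\lambda_W}D_W^2=\mathbb E_\mu[\phi D_W]$. Averaging over $W$ and using $\phi\le1/x$ gives
$$\mathbb E[\phi N_\theta\phi]\le\mathbb E_\mu\prod_i\phi_i(1-\theta+\theta\phi_i)\le x^{-s}\,\mathbb E_\mu\prod_iu(\phi_i),$$
where $u(y)=y^{1-s}(1-\theta+\theta y)$.

On $(0,\Lambda]$ we have
$$u''(y)=(1-s)y^{-1-s}\{\theta(2-s)y-s(1-\theta)\}\le0,$$
because $\theta(2-s)\Lambda=s(1-\theta\Lambda)\le s(1-\theta)$. Each factor $u(\phi_i)$ therefore has conditional mean at most $u(1)=1$. Integrating the coordinates in reverse order gives $\mathbb E[\phi N_\theta\phi]\le x^{-s}$. $\square$

### Proof of Lemma 2

Each hybrid has law $\mu$, which gives the mean. For fixed $v$ and $w$, the pairs $(z_i^v,z_i^w)$ are independent across $i$. In an ordinary table, the two entries come from the same version with probability $\theta$ and are otherwise independent. In a mirrored table, they are fair signs with correlation $\theta$. In both cases,
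$$\mathbb E[\psi(z^v)\psi(z^w)]=\sum_W\theta^{|W|}\,\mathbb E(P_W\psi)^2\le\mathbb E[\psi N_{|\theta|}\psi].$$
By Lemma 1, the variance is at most $\mathbb E[x^{2-s}-x^2]$, where $s=\min(1,2\Lambda|\theta|)$.

For $s\in[0,1]$, the function $x^{2-s}-x^2$ is nondecreasing on $[0,1/2]$, because $2^{-s}\le1-s/2$. Since $a\le1/4$, we may replace $x$ by $\bar x=\max(x,a)$. Finally, $\bar x\ge e^{-L}$, so $\mathbb E[\bar x^{2-s}-\bar x^2]\le\bar x^2V$. $\square$

### Proof of Theorem 3

In each case we verify the condition of Theorem 2. The resulting bound $\Gamma<1$ also ensures that $\rho G\le d$.

**Part (a).** Use mirrored tables with $G=\lceil n^{\gamma/2}\rceil$ and $Q=1$. Here $\Lambda=2$, $L=O(\log n)$, and $\theta$ is an average of $G$ fair signs. By the inequality $e^y-1\le ye^y$ and Cauchy–Schwarz,
$$V\le4LG^{-1/2}\big(2e^{32L^2/G}\big)^{1/2}=O(n^{-\gamma/4}\log n).$$
Also, $\Gamma_1=O(n^{3A/2})\,\{O(n^{-\gamma/2})\}^{(d+1)/2}$. A sufficiently large constant $d$ therefore gives $\Delta\le n^{-\gamma/5}+2e^{-2L}$ for large $n$.

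Since $\alpha\ge n^{-A}$ and $e^{-L}=\eta\alpha/100$, we obtain $4\Delta\le(\eta\alpha/8)^c$ for large $n$, with $c=\min\{1,\gamma/(6A)\}$. Thus $R=\lceil2/c\rceil$ suffices, and the cost is $O(B)=O(\varepsilon^{-2}\log(1/\alpha))$.

**Common choices for (b)–(d).** Use ordinary tables with
$$K=\min(L,1/\rho),\qquad r=\lceil K^2\rceil,\qquad G=\max\{2d,\lceil2\Lambda L/\log K\rceil\}.$$
We may assume that $K\ge3$. Since $G\theta\sim\mathrm{Bin}(G,1/r)$ and $e^{2\Lambda L/G}\le K$,
$$V+1=\Big(1+\frac{e^{2\Lambda L/G}-1}{r}\Big)^G\le e^{2\Lambda L/K}\le e^{2\Lambda(1+\rho L)}.$$
Take $Q=\lceil12800(V+1)/\eta^2\rceil$, so that $Q\le Ce^{2\Lambda\rho L}$. Suppose that $d$ satisfies
$$24Q\Gamma/\varepsilon\le1/16.\tag{A.5}$$
Then $\Delta\le1/8$, so $R=O(L)$ rounds suffice. The cost is at most
$$C\varepsilon^{-2}L^2\,e^{2\Lambda\rho L}\,(121r^2)^d.\tag{A.6}$$
For a discrete null, the bound $\log(er)\le4\log K$ also gives
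$$\kappa\le C\rho(\log K+L/d).\tag{A.7}$$

**Part (b).** Here $K=L=O(\log n)$, and $Q$ is bounded. For fixed $d$ and large $n$, we have $121r^2\rho G\le n^{-\gamma/2}$. A sufficiently large constant $d$ therefore gives (A.5) with $\Gamma=\Gamma_1$. The bound (A.6) is then at most $\varepsilon^{-2}L^C$.

**Part (c).** Again $K=L$, $\rho L\le1$, and $Q$ is bounded. By (A.7), $\kappa\le Cn^{\gamma'-\gamma}$. A sufficiently large constant $d$ gives (A.5) with $\Gamma=\Gamma_2$, and (A.6) is at most $\varepsilon^{-2}L^C$.

**Part (d).** Take $d=\lceil C_1\{\rho L+\log(1/\varepsilon)\}\rceil$. Since $\rho\log K\le\rho\log(1/\rho)$, the bound (A.7) gives $\kappa\le e^{-2}$ when $\rho_0$ is small and $C_1$ is large. Then $\Gamma_2\le e^{-d}$, and (A.5) holds after increasing $C_1$. Finally,
$$(121r^2)^d\le K^{C\{\rho L+\log(1/\varepsilon)\}}\le(1/\rho)^{C\rho L}\,L^{C\log(1/\varepsilon)}.$$
The other factors in (A.6) are absorbed by increasing $C$. $\square$

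### Proof of Theorem 4

Since $\eta\le1/2$, the power requirement applies whenever $p(T(z)-\varepsilon)\le\alpha/2$.

**Part (a).** Let $h_0$ return a fair sign on every fit. By validity, there is a dataset $z^*$ on which the test rejects with probability at most $\alpha$. Let $h_1(S,y_S)$ return a random sign with mean $4\varepsilon I(y_S=z_S^*)$.

For $h_1$ we have $T(z^*)=4\varepsilon$. If $y$ differs from $z^*$ in $j$ coordinates, then $T(y)\le4\varepsilon(1-j/n)$. Hence
$$p(3\varepsilon)\le P\big(\mathrm{Bin}(n,1/2)\le n/4\big)\le e^{-n/8}\le\alpha/2.$$
With $h_1$, the test must therefore reject at $z^*$ with probability at least $1-\alpha$.

Each fit contributes at most $16\varepsilon^2$ to the Kullback–Leibler divergence of the run with $h_1$ from the run with $h_0$. The chain rule and the data processing inequality give
$$16N\varepsilon^2\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$
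This proves the claim, since $\alpha\le1/4$.

**A common argument for (b) and (c).** Suppose that the sample space is partitioned into finitely many cells. Suppose also that each cell $c$ has a deterministic learner $h_c$, with values in $\{0,1\}$, such that:

1. for the learner $h_c$, every $z$ in cell $c$ satisfies $p(T(z)-\varepsilon)\le\alpha/2$;
2. at each input $(S,y_S)$, at most $D$ of the learners $h_c$ equal one.

We claim that
$$N\ge\frac1{16\alpha D}.\tag{A.8}$$

Form a random list $\mathcal L$ by including each cell independently with probability $4\alpha$. Let $h_{\mathcal L}=\max_{c\in\mathcal L}h_c$, with value zero for the empty list. Draw $z$ from the null, independently of $\mathcal L$, and let $c$ be its cell. Condition on $z$ and on $c\in\mathcal L$.

With the learner $h_c$, the test rejects with probability at least $1/2$, and the fits it requests are independent of the rest of the list. Run the test with $h_{\mathcal L}$ and the same internal randomness. The two runs coincide unless another listed learner equals one at one of those fits. This has probability at most $4\alpha DN$. Validity holds for every realization of $\mathcal L$, so
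$$\alpha\ge4\alpha\,(1/2-4\alpha DN),$$
which is (A.8).

**Part (b).** Divide the range of $z_1$ into $\lceil2/\alpha\rceil$ equal intervals, and use these as cells. Put $h_c(S,y_S)=I(1\in S,\ y_1\in c)$. Then $T=\rho$ on cell $c$ and $T=0$ elsewhere. Since $\varepsilon<\rho$, the first property holds. The second holds with $D=1$.

**Part (c).** Fix $\delta\in(0,1/2)$. Let $j_0=\lfloor8\varepsilon/\rho\rfloor$, which is bounded under either hypothesis. Let $\ell$ be the least positive integer with
$$(\ell+1)^{j_0}2^{-\ell}\le\alpha/2.$$
Then $\ell\sim\log_2(1/\alpha)$, so eventually $\ell\le n$. We also have $2^{-\ell}\le\alpha$ and, by minimality, $\alpha2^\ell<4\ell^{j_0}$.

The cells are the $2^\ell$ sign patterns $c$ on the first $\ell$ coordinates. Define
$$h_c(S,y_S)=I\big(|S\cap[\ell]|\ge(1-\delta)\rho\ell,\ \text{and }y_i=c_i\text{ for all }i\in S\cap[\ell]\big).$$
On cell $c$, the statistic equals $t_0=P(|S\cap[\ell]|\ge(1-\delta)\rho\ell)$. The intersection size has mean $\rho\ell\to\infty$ and variance at most $\rho\ell$, so eventually $t_0\ge1/2$.

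Suppose that $y$ differs from $c$ in $j$ of the first $\ell$ coordinates. Conditioning on the intersection size gives
$$T(y)\le t_0\{1-(1-\delta)\rho\}^j\le t_0e^{-\rho j/2}.$$
If $j>j_0$, then $t_0-T(y)\ge(1-e^{-4\varepsilon})/2>\varepsilon$, because $\varepsilon\le1/4$. Hence $p(t_0-\varepsilon)\le(\ell+1)^{j_0}2^{-\ell}\le\alpha/2$, which is the first property.

The second property holds with $D=2^{\ell-(1-\delta)\rho\ell}$. By (A.8),
$$N\ge\frac{\alpha^{-(1-\delta)\rho}}{64\,\ell^{j_0}}.$$
If $\varepsilon<\rho/8$, then $j_0=0$. If $\rho$ is bounded away from zero, then $j_0\log\ell=o(\rho\log(1/\alpha))$. In both cases the logarithm of the denominator is $o(\rho\log(1/\alpha))$. Since $\delta$ was arbitrary, the proof is complete. $\square$
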